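\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\proba}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}

\title{A Szeg\H{o} formula for the market information \\ of Gaussian price returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The market information measures how much the signs of the last $L$ price returns reveal about the sign of the next one. We determine it, to first order in its own size, for all stationary centred Gaussian returns. It equals $J+O(J^2)$, where $J$ is the explicit information of the same returns observed in a white noise that accounts for a fraction $1-2/\pi$ of the total variance. For an infinite past, $J$ is a Szeg\H{o} integral. The error bound is uniform in $L$ and in the spectral measure, which may have gaps or a singular part, and its order is optimal. The formula extends to any finite symmetric partition of the returns into intervals. We apply it to the information lost by taking signs, to the fractional Brownian motion near the Hurst exponent $1/2$, and to indices of independent Gaussian stocks.
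\end{abstract}

\section{Introduction}

Under the weak form of the efficient market hypothesis, past prices are of no help for forecasting returns~\cite{Fama}. Two kinds of indicators are commonly used to measure a departure from this ideal. The first kind is tied to a Gaussian model, typically the fractional Brownian motion (fBm), whose Hurst exponent governs the correlations~\cite{MvN}. The second kind is model-free and relies on the entropy of the signs of successive returns~\cite{Risso}. The market information of Brouty and Garcin~\cite{BG} is of the second kind. It is the number of bits that $L$ past signs reveal about the next one.

In this work, we ask what the market information measures when a Gaussian model is true. Brouty and Garcin point out that keeping only the signs discards some information, and they leave open the use of more than two states. How much information remains, and how does it depend on the correlations?

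For the returns themselves, the answer is the formula of Szeg\H{o} and Kolmogorov~\cite{GS}. For their signs, one faces $2^{L+1}$ Gaussian orthant probabilities, which have general elementary expressions only up to dimension three. The case $L=1$ is computed in~\cite{BG2} for the fBm and for a stationary transform of it, with the same probabilities as for ordinal patterns~\cite{BS}. Longer sequences are studied there by simulation.

Signal processing offers a heuristic. Following Bussgang~\cite{Bussgang}, one writes a quantized Gaussian signal as a multiple of the signal plus an uncorrelated distortion, and one treats the distortion as a Gaussian noise. This idea gives lower bounds on channel capacities~\cite{MN}, and its factor $2/\pi$ appears in low signal-to-noise expansions in a fixed dimension~\cite{MNS}. For entropy rates, Tamir~\cite{Tamir} obtains an upper bound by adding a uniform dither, and Magland~\cite{Magland} uses a related approximation for uniform quantizers. Tamir's spectral bound is designed for large alphabets and gives $1.25$ bits for independent fair signs, so it cannot detect a small market information. We know of no earlier formula for the entropy deficit of Gaussian signs whose relative error is controlled uniformly over the models.

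The difficulty is that a small market information does not mean that the returns are close to independent. A narrow gap in the spectrum makes the next return a linear function of the past ones, while the signs, as we will see, remain almost unpredictable. An expansion in powers of the correlations then gives a wrong leading term.

We prove that, for stationary centred Gaussian returns, the market information is $J+O(J^2)$, where $J$ is the information of the returns blurred by a suitable white noise. The constant in the error depends neither on $L$ nor on the model. The two quantities are moreover always within a constant factor of each other. These statements concern the theoretical information, not its estimator, and we do not try to make the constants numerically small.

Section~\ref{sec:info} defines the two informations. Section~\ref{sec:formula} compares them, first for a Gaussian vector and then for a stationary series. Section~\ref{sec:appli} gives three applications and Section~\ref{sec:conclusion} ends with open questions. All the proofs are in the appendices.

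\section{Market information}\label{sec:info}

We consider a stationary centred Gaussian series of returns $(G_t)$, scaled to unit variance, with autocorrelations $\rho_k$. A finite nonempty set of thresholds $\Theta$, symmetric about zero, cuts the real line into intervals $C_1,\dots,C_m$. The symbol $X_t$ is the index of the interval containing $G_t$. If $H^L$ is the Shannon entropy, in bits, of $L$ consecutive symbols, the market information is
$$I^{L+1}=H^1+H^L-H^{L+1}.$$
This is the mutual information between a symbol and the $L$ previous ones. For $\Theta=\{0\}$, the symbols are the signs, $H^1=1$, and we recover the definition of~\cite{BG}. The information increases with $L$ to a limit $I^\infty$.

The partition will enter our formula through a single number. Let $N$ be a standard Gaussian variable, $p_j=\proba(N\in C_j)$, $\mu_j=\E[N\mid N\in C_j]$, and
$$c=\sum_{j=1}^m p_j\mu_j^2\in(0,1).$$
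For the signs, $c=2/\pi$. For three and four equiprobable states, $c\approx0.79$ and $c\approx0.86$.

We compare the symbols with the blurred returns $\sqrt c\,G_t+\sqrt{1-c}\,N_t$, where $(N_t)$ is an independent standard white noise. If $\Sigma_L$ is the correlation matrix of $L$ consecutive returns, that of the blurred returns is $\Gamma_L=c\Sigma_L+(1-c)\Id$. The mutual information between a blurred return and the $L$ previous ones is
\begin{equation}\label{eq:J}
J^{L+1}=-\frac12\log_2\frac{\det\Gamma_{L+1}}{\det\Gamma_L}.
\end{equation}
Let $f$ be the density of the absolutely continuous part of the spectral measure of the returns, on $[-1/2,1/2]$, so that $f=1$ for a white noise. By the Szeg\H{o}--Kolmogorov theorem~\cite{GS}, $J^{L+1}$ increases to
\begin{equation}\label{eq:Jinf}
J^\infty=-\frac12\int_{-1/2}^{1/2}\log_2\big(1-c+cf(x)\big)\,dx\ \leq\ -\frac12\log_2(1-c).
\end{equation}

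\section{Comparison with the blurred returns}\label{sec:formula}

\subsection{Information on one coordinate of a Gaussian vector}

The core of the argument does not use stationarity. It only requires each blurred return to be hard to predict from all the others.

\begin{thm}\label{th:vector}
Let $(G_0,\dots,G_L)$ be a centred Gaussian vector with unit variances and any correlation matrix $\Sigma$, possibly singular. Let $\Gamma=c\Sigma+(1-c)\Id$ and $\eps=\max_i(\Gamma^{-1})_{ii}-1$. The mutual information $I$ between the symbol $X_0$ and the symbols $(X_1,\dots,X_L)$ satisfies
$$\Big|I-\frac12\log_2(\Gamma^{-1})_{00}\Big|\leq K\eps^2,$$
where $K$ depends only on $\Theta$.
\end{thm}

Appendix~\ref{sec:proofvector} contains the proof, which goes as follows. Conditioning on symbols confines a Gaussian vector to a box. Integration by parts remains exact in this box for vector fields tangent to its faces, and it yields an approximate forecast of $G_0$. The error terms involve $\Sigma^{-1}$, on which we have no control. We remove this dependence by correcting the vector fields in thinner and thinner neighbourhoods of the faces, on three classes of coordinates in turn. The classes come from the solution of the Kadison--Singer problem~\cite{MSS}. A one-dimensional relative of this step is the fact that the convolution of three densities of bounded variation has a finite Fisher information~\cite{BCG}. The large eigenvalues of $\Sigma$ are treated separately, with the Brascamp--Lieb inequality.

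\subsection{Formula for stationary returns}

For a stationary series, $\eps$ is controlled by $J^{L+1}$, so that no assumption on the correlations remains.

\begin{thm}\label{th:main}
There is a constant $K$, depending only on $\Theta$, such that, for every stationary centred Gaussian series of returns and every $L\in\mathbb N^\star\cup\{\infty\}$,
\begin{equation}\label{eq:main}
\big|I^{L+1}-J^{L+1}\big|\leq K\big(J^{L+1}\big)^2
\end{equation}
and
\begin{equation}\label{eq:equiv}
K^{-1}J^{L+1}\leq I^{L+1}\leq KJ^{L+1}.
\end{equation}
\end{thm}

We derive this theorem in Appendix~\ref{sec:proofmain}. In particular, $I^{L+1}/J^{L+1}\to1$ along any sequence of models and of lengths for which either information tends to zero. For the signs, the theorem reads
$$I^\infty=-\frac12\int_{-1/2}^{1/2}\log_2\Big(1-\frac2\pi+\frac2\pi f(x)\Big)dx+O\big((I^\infty)^2\big).$$

Two examples, both for the signs, show the scope of this formula. Suppose first that $f$ vanishes on a symmetric set of measure $\eta$ and equals $1/(1-\eta)$ elsewhere. The returns are then perfectly predictable, but
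$$I^\infty=\frac{-c-\ln(1-c)}{2\ln2}\,\eta+O(\eta^2)\approx0.271\,\eta.$$
The quadratic approximation $c^2\sum_{k\geq1}\rho_k^2/(2\ln2)$ would give $0.146\,\eta$. Suppose next that the returns are a white noise plus an independent Gaussian process with a singular spectrum, such as a random cycle, carrying a fraction $\eta$ of the variance. Then $I^\infty=\eta/(\pi\ln2)+O(\eta^2)$, whatever the singular spectrum.

The order of the error cannot be improved, for any $L$.

\begin{pro}\label{pro:optimal}
For $\Theta=\{0\}$, there are a constant $\kappa>0$ and stationary centred Gaussian series with arbitrarily small $J^\infty>0$ such that $I^{L+1}-J^{L+1}\geq\kappa\,(J^{L+1})^2$ for all $L\in\mathbb N^\star\cup\{\infty\}$.
\end{pro}

The series are constructed in Appendix~\ref{sec:proofoptimal}.

\section{Applications}\label{sec:appli}

\subsection{Information lost in the symbolic representation}

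Let $\mathcal I^{L+1}\in[0,\infty]$ be the mutual information between a return and the $L$ previous returns, observed exactly.

\begin{pro}\label{pro:share}
For stationary centred Gaussian returns and $L\in\mathbb N^\star\cup\{\infty\}$, we have
$$I^{L+1}\leq(c+KI^{L+1})\,\mathcal I^{L+1},$$
where $K$ depends only on $\Theta$. Every number in $[0,c]$ is the limit of $I^\infty/\mathcal I^\infty$ along a sequence of such models with $I^\infty\to0$.
\end{pro}

The proof is in Appendix~\ref{sec:proofshare}. In a nearly efficient Gaussian market, the signs thus retain between $0\%$ and $64\%$ of the information. The examples in the proof approach the upper value with narrow spectral peaks, give $4/\pi^2\approx41\%$ for nearly flat spectra, and approach zero with deep troughs. With four equiprobable states, the upper value becomes $86\%$.

\subsection{Fractional Brownian motion}

The next proposition complements the exact expression of $I^2$ obtained in~\cite{BG2}. We set
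$$d_k=(k+1)\ln(k+1)-2k\ln k+(k-1)\ln(k-1),\qquad\text{with }0\ln0=0.$$

\begin{pro}\label{pro:fbm}
Let $\Theta=\{0\}$ and let the log-price be an fBm of Hurst exponent $1/2+\tau$. When $\tau\to0$, uniformly in $L\in\mathbb N^\star\cup\{\infty\}$,
$$I^{L+1}=\frac{2\tau^2}{\pi^2\ln2}\sum_{k=1}^Ld_k^2+O(|\tau|^3).$$
\end{pro}

We prove it in Appendix~\ref{sec:prooffbm}. Numerically, $\sum_{k\geq1} d_k^2\approx2.60$ and $I^\infty\approx0.76\,\tau^2$. In this limit, the last sign carries $74\%$ of the information of the whole past and the last three signs carry $89\%$, even on the long-memory side $\tau>0$.

\subsection{Indices and their constituents}

Brouty and Garcin find less information in the Russell 2000 index than in one of its constituents and attribute this to the mixing of many stocks~\cite{BG}. For independent Gaussian stocks, mixing indeed cannot create information, to first order.

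\begin{pro}\label{pro:index}
Let the returns of an index be a fixed linear combination of finitely many independent stationary centred Gaussian series. Let $w_j$ be the share of the $j$-th series in the variance of the index and $I_j^{L+1}$ its market information. For $L\in\mathbb N^\star\cup\{\infty\}$, the market information of the index satisfies
$$I^{L+1}\leq\sum_jw_jI_j^{L+1}+K\sum_jw_j\big(I_j^{L+1}\big)^2,$$
where $K$ depends only on $\Theta$.
\end{pro}

Appendix~\ref{sec:proofindex} gives the proof. A strict decrease requires different autocorrelations among the stocks. If they all share the same ones, the index has exactly their information, however numerous they are.

\section{Conclusion}\label{sec:conclusion}

For stationary centred Gaussian returns, a symmetric symbolic representation costs, to first order, as much information as an explicit amount of white noise. The market information, which is defined through exponentially many patterns, is then given to that order by a ratio of two Toeplitz determinants. We leave two questions open. The first is whether $I^{L+1}\geq J^{L+1}$ always holds for the signs, as it does in the example of Proposition~\ref{pro:optimal}. The second is to find the counterpart of the formula for returns with a stochastic volatility.

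\appendix

\section{Proof of Theorem~\ref{th:vector}}\label{sec:proofvector}

In all the appendices, $K$ and the constants in $O(\cdot)$ depend only on $\Theta$, and $K$ may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\varphi$ for the density of $N$.

The two terms compared in the theorem are bounded, so we may assume that $\eps$ is smaller than any fixed constant. They are continuous in $\Sigma$, as is $\eps$, so we may also assume that $\Sigma$ is invertible.

\subsection{Preliminaries}

\paragraph{Splitting the covariance.} Let $V=\{0,\dots,L\}$ and $R=\Sigma-\Id$. The matrix $R$ has a zero diagonal and
\begin{equation}\label{eq:resolvent}
\Gamma^{-1}=\Id-cR+c^2R^2\Gamma^{-1}.
\end{equation}
Write $R=A+B$, where $A$ and $B$ are the spectral parts of $R$ on $(-1,1]$ and on $(1,\infty)$. The quantity $r^2/(1+cr)$ is at least $r^2/2$ on the first interval and at least $r/2$ on the second. The diagonal of~\eqref{eq:resolvent} therefore gives
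\begin{equation}\label{eq:diag}
(A^2)_{ii}+B_{ii}\leq K\eps,\qquad A_{ii}=-B_{ii},\qquad\|A\|\leq1.
\end{equation}
We set $\Lambda=\Id+A$, so that $0\prec\Lambda\preceq2\Id$ and $\Lambda_{ii}=1-O(\eps)$. We write $G=U+Y$, where $U$ and $Y$ are independent centred Gaussian vectors with covariances $\Lambda$ and $B$. Let $\F=\sigma(X_1,\dots,X_L)$ and $\G=\F\vee\sigma(Y)$. We write
$$Z\simeq Z'\quad\text{when}\quad\big\|\E[Z-Z'\mid\G]\big\|_2\leq K\eps.$$

\paragraph{Six classes of coordinates.} By~\cite[Corollary~1.5]{MSS}, if vectors $w_i$ satisfy $\sum w_iw_i^\top=\Id$ and $|w_i|^2\leq\beta$, they can be split into $r$ classes, each with $\|\sum w_iw_i^\top\|\leq(r^{-1/2}+\beta^{1/2})^2$. Adding short vectors extends this to the case $\sum w_iw_i^\top\preceq\Id$. We apply it with $r=6$ and $w_i=A_-^{1/2}e_i$, where $A_-$ is the negative part of $A$. Here $|w_i|^2\leq(A^2)_{ii}^{1/2}\leq K\sqrt\eps$, so the bound is at most $0.18$. The norm of a principal submatrix of $A_-$ is the norm of the corresponding sum of the $w_iw_i^\top$, and $\Lambda\succeq\Id-A_-$. We thus get a partition $V_1,\dots,V_6$ of $V$ whose principal submatrices satisfy
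\begin{equation}\label{eq:paving}
\Lambda_{V_l}\succeq0.82\,\Id,\qquad\Lambda_{V\setminus V_l}\succeq0.1\,\Id\qquad(1\leq l\leq6).
\end{equation}

\paragraph{Two inequalities.} The Brascamp--Lieb inequality~\cite{BL} states that, under a probability density proportional to $e^{-\Psi}$, with $\Psi$ smooth and $\nabla^2\Psi\succ0$,
\begin{equation}\label{eq:BL}
\Var(F)\leq\E\big[\nabla F^\top(\nabla^2\Psi)^{-1}\nabla F\big].
\end{equation}
Next, since $\Lambda\preceq3\,\mathrm{diag}(\Lambda)$, Theorem~1 of~\cite{CDP} gives $\E\prod_ig_i(U_i)\leq\prod_i\|g_i(U_i)\|_3$ for nonnegative functions $g_i$. Consider functions with $|f_i|\leq m_i$, where $f_i$ and $m_i$ may depend on $Y$, and let $Z=\sum_i(f_i(G_i)-\E[f_i(G_i)\mid Y])$. With Hoeffding's lemma, we get $\E[e^{tZ}\mid Y]\leq\exp(\frac32t^2\sum m_i^2)$, hence
\begin{equation}\label{eq:moment}
\E[Z^4\mid Y]\leq K\Big(\sum_im_i^2\Big)^2.
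\end{equation}

\paragraph{Stein's equation.} For a bounded function $q$ with $\E q(N)=0$, the function $\psi_q(x)=\varphi(x)^{-1}\int_x^\infty q\varphi$ solves $x\psi_q-\psi_q'=q$. Both $\psi_q$ and $\psi_q'$ are bounded by $2\sup|q|$, see~\cite[Lemma~2.4]{CGS}, and an integration by parts gives $\E\psi_q(N)=\E[Nq(N)]$.

Let $s$ be the function equal to $s_j=\mu_j/\sqrt c$ on $C_j$, and let $S_i=s(G_i)$. It is odd, $\E s(N)^2=1$, and $\E[Ns(N)]=\sqrt c$. The function $\omega=\sqrt c\,\psi_s$ satisfies
\begin{equation}\label{eq:omega}
x\omega-\omega'=\sqrt c\,s,\qquad\E\omega(N)=c,\qquad\omega=1\ \text{on }\Theta.
\end{equation}
The last identity holds because $\sqrt c\int_\theta^\infty s\varphi=\int_\theta^\infty x\varphi(x)dx=\varphi(\theta)$ for $\theta\in\Theta$.

\paragraph{Integration by parts.} A \emph{field} is a bounded Lipschitz map $u:\mathbb R^V\to\mathbb R^V$. With $Du$ its Jacobian matrix and $\|\cdot\|_{HS}$ the Hilbert--Schmidt norm, we set
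$$\delta(u)=u(G)^\top\Lambda^{-1}U-\mathrm{div}\,u(G),\qquad\|u\|_*^2=\E|u(G)|^2+\E\|Du(G)\|_{HS}^2.$$
The classical variance formula for the Gaussian divergence, applied conditionally on $Y$, gives
\begin{equation}\label{eq:isometry}
\E\,\delta(u)^2=\E[u^\top\Lambda^{-1}u]+\E\,\mathrm{tr}\big((Du)^2\big)\leq\E[u^\top\Lambda^{-1}u]+\E\|Du\|_{HS}^2.
\end{equation}
We call $u$ \emph{tangent} if $u_i(x)=0$ whenever $i\geq1$ and $x_i\in\Theta$. If $p$ is the density of $G$ given $Y$, then $p\,\delta(u)=-\mathrm{div}(pu)$. The divergence theorem, on each box defined by $X_1,\dots,X_L$, shows that
\begin{equation}\label{eq:tangent}
\E[\delta(u)\mid\G]=0\quad\text{for every tangent field }u.
\end{equation}
Multiples of $e_0$ by a function are tangent, since $X_0$ is not observed.

\subsection{An estimate free of $\Lambda^{-1}$}

\begin{lem}\label{lem:key}
If a field $u$ depends only on the coordinates in two of the six classes, then $\|\E[\delta(u)\mid\G]\|_2\leq K\|u\|_*$.
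\end{lem}

\begin{proof}
We number the classes so that $u$ depends only on the coordinates in $V_4\cup V_5$. For $j\in\{1,2,3\}$, let $M_j$ be the inverse of $\Lambda_{V\setminus V_j}$, padded with zeros, and let $P_j=\Lambda M_j$. The vectors $P_jv$ and $v$ coincide outside $V_j$. By~\eqref{eq:paving}, we have $\|P_j\|\leq20$ and $P_j^\top\Lambda^{-1}P_j=M_j\preceq10\,\Id$. Equation~\eqref{eq:isometry} then gives, for every field $v$,
\begin{equation}\label{eq:Pj}
\|\delta(P_jv)\|_2\leq20\|v\|_*.
\end{equation}

Let $t\in(0,1/2)$ be less than half the distance between any two thresholds, and let $d(x)$ be the distance from $x$ to $\Theta$. For $k\geq1$, let $\chi_k(x)$ be equal to $1$ if $d(x)\leq t^{k+3}$, equal to $0$ if $d(x)\geq2t^{k+3}$, and affine in $d(x)$ in between. Let $j(k)\in\{1,2,3\}$ be congruent to $k$ modulo $3$. Starting from $u^0=u$, we define
$$v^k=u^{k-1}-P_{j(k)}u^{k-1},\qquad u^k_i(x)=\chi_k(x_i)\,v^k_i(x).$$
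The field $v^k-u^k$ is tangent. By~\eqref{eq:tangent}, for every $n$,
\begin{equation}\label{eq:telescope}
\E[\delta(u)\mid\G]=\sum_{k=1}^n\E[\delta(P_{j(k)}u^{k-1})\mid\G]+\E[\delta(u^n)\mid\G].
\end{equation}

We show that $u^k$ decays geometrically. The components of $v^k$ vanish outside $V_{j(k)}$, so we fix $i\in V_{j(k)}$. The field $v^k$ does not depend on the coordinates in $V_6$. It depends on $x_i$ only through the $\chi_{k'}(x_i)$ with $k'\leq k-3$, which are all equal to $1$ when $d(x_i)<t^k$. Hence $(v_i^k)^2$ and $|\nabla v_i^k|^2$ do not vary with $x_i$ on this set.

Condition on $Y$ and on all the $G_{i'}$ with $i'\notin V_6\cup\{i\}$. By~\eqref{eq:paving}, $G_i$ is then Gaussian with a variance $\sigma^2\geq0.1$. For $\theta\in\Theta$, the conditional density of $|G_i-\theta|$ is proportional to $e^{-r^2/2\sigma^2}\cosh(br)$, for some $b$. On $[0,1]$, the first factor lies in $[e^{-5},1]$ and the second is nondecreasing. The conditional probability of $\{d(G_i)\leq2t^{k+3}\}$ is therefore at most $2e^5t^3$ times that of $\{d(G_i)<t^k\}$. For $Z=v_i^k(G)^2$ and for $Z=|\nabla v_i^k(G)|^2$, we obtain
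$$\E\big[Z\,\mathbf 1_{\{d(G_i)\leq2t^{k+3}\}}\big]\leq2e^5t^3\,\E Z.$$

Let $\alpha_k=\E|u^k|^2$ and $\beta_k=\E\|Du^k\|_{HS}^2$. We sum over $i$ and use $\|\Id-P_j\|\leq21$ and $|\chi_k'|\leq t^{-k-3}$. With an absolute constant $K_0$, this yields
$$\alpha_k\leq K_0t^3\alpha_{k-1},\qquad\beta_k\leq K_0t^3\big(\beta_{k-1}+t^{-2k-6}\alpha_{k-1}\big).$$
The quantity $\gamma_k=\beta_k+t^{-2k-8}\alpha_k$ thus satisfies $\gamma_k\leq2K_0t\,\gamma_{k-1}$. We fix $t$ such that $2K_0t\leq1/4$ and get $\|u^k\|_*\leq2^{-k}t^{-4}\|u\|_*$.

By~\eqref{eq:Pj}, the sum in~\eqref{eq:telescope} has an $L^2$ norm at most $40t^{-4}\|u\|_*$. By~\eqref{eq:isometry}, the last term tends to zero when $n\to\infty$, since $\Lambda$ is a fixed invertible matrix.
\end{proof}

\subsection{Conditional distribution of $G_0$}

For a vector $z$ with $z_0=0$, we set $T_z=\sum_iz_i(S_i-\E[S_i\mid Y])$. This variable is $\G$-measurable, and $\|T_z\|_4\leq K|z|$ by~\eqref{eq:moment}.

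\begin{lem}\label{lem:linear}
Let $z_0=0$ and $|z|^2\leq K\eps$. Let $\psi$ be a Lipschitz function such that $\psi$ and $\psi'$ are bounded by $K$. Then
$$\delta\big(\psi(x_0)(\Id+cA)z\big)\simeq\sqrt c\,\psi(G_0)\,T_z.$$
\end{lem}

\begin{proof}
Let $b_i(x)=z_i\omega(x_i)$ and $\tilde b=b-cz$. We have
$$(\Id+cA)z=(z-b)+\Lambda b-A\tilde b,$$
and we treat the three terms in turn. The field $\psi(x_0)(z-b)$ is tangent by~\eqref{eq:omega}, so it does not contribute.

For the second term, a direct computation gives
$$\delta\big(\psi(x_0)\Lambda b\big)=\psi(G_0)\sum_iz_i\big(\omega(G_i)U_i-\Lambda_{ii}\omega'(G_i)\big)-\psi'(G_0)(\Lambda b)_0.$$
Since $b_0=0$, we have $|(\Lambda b)_0|\leq|Ae_0|\,|b|\leq K\eps$. Each bracket in the sum has a zero mean given $Y$. By~\eqref{eq:omega}, it equals $\sqrt c\,S_i+\zeta_i$, where $\zeta_i=B_{ii}\omega'(G_i)-Y_i\omega(G_i)$. The sum is therefore
$$\sqrt c\,T_z+\sum_iz_i\big(\zeta_i-\E[\zeta_i\mid Y]\big).$$
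As $|\zeta_i|\leq K(|Y_i|+\eps)$ and $\E Y_i^2\leq K\eps$, inequality~\eqref{eq:moment} bounds the second moment of the last sum by $K\eps|z|^2\leq K\eps^2$.

For the third term, we split $\tilde b$ into its restrictions $\tilde b^l$ to the six classes. By~\eqref{eq:diag},
$$\E\|D(A\tilde b^l)\|_{HS}^2=\sum_{i\in V_l}z_i^2\,(A^2)_{ii}\,\E\,\omega'(G_i)^2\leq K\eps^2.$$
Since $\omega$ is Lipschitz, $|\E[\omega(G_i)\mid Y]-c|\leq K(|Y_i|+\eps)$. Applying~\eqref{eq:BL} to the Gaussian law of $U$, we get
$$\E|A\tilde b^l|^2\leq\E\big|\E[\tilde b^l\mid Y]\big|^2+2\,\E\|D(A\tilde b^l)\|_{HS}^2\leq K\eps^2.$$
Thus $\|\psi(x_0)A\tilde b^l\|_*\leq K\eps$. This field depends only on the coordinates in $V_l$ and in the class of $0$, so its divergence is $\simeq0$ by Lemma~\ref{lem:key}.
\end{proof}

\begin{lem}\label{lem:stein}
If $|q|\leq K$ and $\E q(N)=0$, then
$$\big\|\E[q(G_0)\mid\G]\big\|_4\leq K\sqrt\eps\qquad\text{and}\qquad q(G_0)\simeq\E[Nq(N)]\,G_0.$$
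\end{lem}

\begin{proof}
Let $z$ be the vector with $z_0=0$ such that $(\Id+cA)z$ and $cAe_0$ agree on the coordinates $1,\dots,L$. Since $\Id+cA\succeq(1-c)\Id$, we have $|z|\leq K|Ae_0|\leq K\sqrt\eps$. The vectors $c\Lambda e_0$ and $(\Id+cA)z$ differ by a multiple of $e_0$. For $\psi$ as in Lemma~\ref{lem:linear}, this lemma and~\eqref{eq:tangent} give
$$\psi(G_0)U_0-\Lambda_{00}\psi'(G_0)=\delta\big(\psi(x_0)\Lambda e_0\big)\simeq\psi(G_0)T_z/\sqrt c.$$
The variable $\Delta=Y_0+T_z/\sqrt c$ is $\G$-measurable, $\|\Delta\|_4\leq K\sqrt\eps$, and
\begin{equation}\label{eq:stein}
G_0\psi(G_0)-\psi'(G_0)\simeq\Delta\,\psi(G_0).
\end{equation}
With $\psi=\psi_q$, this reads
\begin{equation}\label{eq:stein2}
\E[q(G_0)\mid\G]=\Delta\,\E[\psi_q(G_0)\mid\G]+e,\qquad\|e\|_2\leq K\eps.
\end{equation}
The left-hand side is bounded, so its absolute value is at most $K|\Delta|+\min(|e|,K)$. Its fourth moment is thus at most $K(\E\Delta^4+\E e^2)\leq K\eps^2$, which is the first claim.

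We now apply the first claim to the function $\psi_q-\E\psi_q(N)$. By H\"older's inequality, we may replace $\E[\psi_q(G_0)\mid\G]$ in~\eqref{eq:stein2} by $\E\psi_q(N)=\E[Nq(N)]$, at a cost $K\eps$ in $L^2$. Finally, $\Delta\simeq G_0$, by~\eqref{eq:stein} with $\psi=1$.
\end{proof}

\subsection{Variance of the best forecast}

Let $a$, with $a_0=0$, be the vector of coefficients of the regression of coordinate $0$ on the others under the covariance $\Gamma$, and let $\lambda=a^\top\Gamma a$. Then
\begin{equation}\label{eq:regression}
\Gamma(e_0-a)=(1-\lambda)e_0,\qquad(\Gamma^{-1})_{00}=\frac1{1-\lambda},\qquad(1-c)|a|^2\leq\lambda\leq\eps.
\end{equation}
Let $h(x)=s(x)-\sqrt c\,x$ and $h_i(Y_i)=\E[h(G_i)\mid Y]$. The next lemma says that the symbols determine accurately enough the nonlinear contribution of $Y$.

\begin{lem}\label{lem:BL}
We have $\E\,\Var\big(\sum_ia_ih_i(Y_i)\mid\F\big)\leq K\eps^2$.
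\end{lem}

\begin{proof}
Conditioning on fewer symbols increases the expected conditional variance. It is therefore enough to bound, for each set $V'=V_l\setminus\{0\}$, the expected variance of $F=\sum_{i\in V'}a_ih_i(Y_i)$ given $(X_i)_{i\in V'}$.

By~\eqref{eq:paving}, we can write $U_{V'}=U'+\sqrt{0.8}\,N'$, where $N'$ is a standard Gaussian vector and $U'$ is an independent centred Gaussian vector of covariance at most $1.2\,\Id$. The coordinates of $Z=Y_{V'}+U'$ have the variance $0.2$. Write $Y_{V'}$ and $U'$ as linear images of independent standard Gaussian vectors $w$ and $w'$. Given $(X_i)_{i\in V'}$, the density of $(w,w')$ is proportional to $e^{-\Psi}$, where
$$\Psi=\frac{|w|^2+|w'|^2}2+\sum_{i\in V'}\ell_i(Z_i),\qquad\ell_i(x)=-\ln\int_{C_{X_i}}\varphi\Big(\frac{y-x}{\sqrt{0.8}}\Big)dy.$$

We first bound $\ell_i''$ from below. We have $0.8\,\ell_i''(x)=1-v$, where $v$ is the variance of $N$ conditioned on the interval $(C_{X_i}-x)/\sqrt{0.8}$. Denote this interval by $(\alpha,\beta)$, its probability by $p$, and the conditional mean by $\mu$. An integration by parts gives
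$$1-v=\frac{(\beta-\mu)\varphi(\beta)+(\mu-\alpha)\varphi(\alpha)}p.$$
For a bounded interval, this is at least $(\beta-\alpha)\min(\varphi(\alpha),\varphi(\beta))$. If $\beta=\infty$, the conditional density is at most $1/(2p)$, so $\mu-\alpha\geq p$ and $1-v\geq\varphi(\alpha)$. The case $\alpha=-\infty$ is symmetric. In all cases,
$$0<1/\ell_i''(x)\leq K\max_{\theta\in\Theta}e^{(\theta-x)^2/1.6}\leq Ke^{x^2}.$$

Let a dot denote the derivative along a given direction of the space of $(w,w')$. We have $\dot F=\sum_ia_ih_i'(Y_i)(\dot Z_i-\dot U_i')$, so the Cauchy--Schwarz inequality gives
$$\dot F^2\leq\Big[\sum_ia_i^2h_i'(Y_i)^2\Big(\frac1{\ell_i''(Z_i)}+1.2\Big)\Big]\Big[\sum_i\ell_i''(Z_i)\dot Z_i^2+\frac{|\dot U'|^2}{1.2}\Big].$$
The second bracket is at most the second derivative of $\Psi$ in that direction. The first bracket therefore bounds $\nabla F^\top(\nabla^2\Psi)^{-1}\nabla F$. By~\eqref{eq:BL}, the expected conditional variance of $F$ is at most
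$$K\sum_ia_i^2\,\|h_i'(Y_i)\|_4^2\,\|e^{Z_i^2}\|_2.$$
The last norm is a finite constant, because $\Var(Z_i)=0.2<1/4$. Moreover, with $\sigma^2=\Lambda_{ii}$, we have $h_i'(y)=\sigma^{-1}\E[Ns(y+\sigma N)]-\sqrt c$. This function of $(y,\sigma)$ is Lipschitz for $\sigma\in[1/2,1]$ and vanishes at $(0,1)$. Hence $|h_i'(y)|\leq K(|y|+\eps)$, and the bound is at most $K\eps|a|^2\leq K\eps^2$.
\end{proof}

\begin{lem}\label{lem:M}
The forecast $M=\E[S_0\mid\F]$ satisfies $\E M^2=\lambda+O(\eps^2)$.
\end{lem}

\begin{proof}
Let $z=a-e_0$ and $\Xi=z^\top Y-\delta(Bz)$. This variable is a linear function of $(U,Y)$, and its covariance with $G$ is $Bz-Bz=0$. It is thus independent of $G$, and $Q=S_0+\sqrt c\,\Xi$ satisfies $\E[Q\mid\F]=M$.

The first identity in~\eqref{eq:regression} can be written $c(\Lambda e_0-Bz)=(\Id+cA)a+(c-\lambda)e_0$. As $U_0=\delta(\Lambda e_0)$, Lemma~\ref{lem:linear} gives
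$$G_0+\Xi=a^\top Y+\delta(\Lambda e_0-Bz)\simeq a^\top Y+T_a/\sqrt c.$$
By Lemma~\ref{lem:stein}, $S_0\simeq\sqrt c\,G_0$. Therefore $Q\simeq W$, where $W$ is the $\G$-measurable variable
$$W=\sqrt c\,a^\top Y+T_a=\sum_ia_i\big(S_i-h_i(Y_i)\big)=\sum_ia_i\big(\sqrt c\,G_i+\xi_i\big),$$
with $\xi_i=h(G_i)-h_i(Y_i)$.

The expansion of $h$ in orthonormal Hermite polynomials has coefficients $\hat h_k$ only for odd $k\geq3$. So $h(G_i)$ and $\xi_i$ are orthogonal to the linear functions of $(U,Y)$. Let $g(r)=\sum_k\hat h_k^2r^k$, so that $g(1)=1-c$. Mehler's formula, applied to $(G_i,G_j)$ and then to the same pair with $U_j$ replaced by an independent copy, gives
$$\E[\xi_i\xi_j]=g(\Sigma_{ij})-g(B_{ij}).$$
We denote this covariance matrix by $(1-c)\Id+\Omega$ and claim that $\|\Omega\|\leq K\eps^{3/2}$. By~\eqref{eq:diag}, $|A_{ij}|\leq K\sqrt\eps$ and $|B_{ij}|\leq K\eps$. Since $g''(r)=O(|r|)$ near zero,
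$$\Omega_{ij}=A_{ij}\,g'(B_{ij})+O\big(\sqrt\eps\,A_{ij}^2\big)+O(\eps^3)\mathbf 1_{\{i=j\}}.$$
The matrix $(g'(B_{ij}))$ is positive semidefinite, with a diagonal $O(\eps^2)$. By Schur's inequality, its entrywise product with $A$ has a norm $O(\eps^2)$. The remaining terms form a symmetric matrix whose absolute row sums are $O(\eps^{3/2})$, by~\eqref{eq:diag}. This proves the claim.

Since $Q=\sqrt c\,(G_0+\Xi)+h(G_0)$, $\E[\xi_i\mid Y]=0$, and $a_0=0$, we obtain
$$\E[QW]=c(\Sigma a)_0+(\Omega a)_0=\lambda+O(\eps^2),\qquad\E W^2=a^\top\Gamma a+a^\top\Omega a=\lambda+O(\eps^2).$$
Let $\tilde Q=\E[Q\mid\G]$. As $\|\tilde Q-W\|_2\leq K\eps$, we have
$$\E\tilde Q^2=2\,\E[QW]-\E W^2+\|\tilde Q-W\|_2^2=\lambda+O(\eps^2).$$
Finally, $\sum_ia_iS_i$ is $\F$-measurable, so Lemma~\ref{lem:BL} yields
$$0\leq\E\tilde Q^2-\E M^2=\E\,\Var(\tilde Q\mid\F)\leq2\|\tilde Q-W\|_2^2+2\,\E\,\Var(W\mid\F)\leq K\eps^2.\qedhere$$
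\end{proof}

\subsection{End of the proof}

\begin{proof}
Let $D_j=\proba(G_0\in C_j\mid\F)/p_j-1$. We apply Lemma~\ref{lem:stein} to $s$ and to $q=\mathbf 1_{C_j}/p_j-1$, for which $\E[Nq(N)]=\sqrt c\,s_j$. Since $\F\subset\G$, we get
$$D_j=s_jM+r_j,\qquad\|r_j\|_2\leq K\eps,\qquad\|D_j\|_4+\|M\|_4\leq K\sqrt\eps.$$
For $x\geq-1$, we have $(1+x)\ln(1+x)-x=x^2/2-x^3/6+O(x^4)$. As $\sum p_jD_j=0$,
$$I\ln2=\E\sum_jp_j(1+D_j)\ln(1+D_j)=\frac12\E\sum_jp_jD_j^2-\frac16\E\sum_jp_jD_j^3+O(\eps^2).$$
The identities $\sum p_js_jD_j=M$ and $\sum p_js_j^2=1$ imply $\sum p_js_jr_j=0$, hence
$$\sum_j p_jD_j^2=M^2+\sum_j p_jr_j^2.$$
The symmetry of $\Theta$ gives $\sum p_js_j^3=0$, while
$$\E|D_j^3-s_j^3M^3|\leq K\,\E[|r_j|(D_j^2+M^2)]\leq K\eps^2.$$
By Lemma~\ref{lem:M}, $I\ln2=\lambda/2+O(\eps^2)$. By~\eqref{eq:regression}, $\frac12\ln(\Gamma^{-1})_{00}=\lambda/2+O(\eps^2)$ as well.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{sec:proofmain}

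\begin{proof}
The case $L=\infty$ follows by taking limits, so we assume that $L$ is finite. We apply Theorem~\ref{th:vector} with the index $i$ standing for the lag $i$, and write $\lambda_L$ for the number $\lambda$ in~\eqref{eq:regression}. Then $J^{L+1}=-\frac12\log_2(1-\lambda_L)$. As $\Gamma\succeq(1-c)\Id$, we have $\lambda_L\leq c$, so $\lambda_L$ and $J^{L+1}$ are within a constant factor of each other.

The positive definite Toeplitz matrix $\Gamma_{L+1}$ is the covariance of $L+1$ consecutive values of the stationary autoregressive process with coefficients $a$ and innovation variance $1-\lambda_L$. By Kolmogorov's interpolation formula~\cite{Rozanov}, the variance of one value of this process given all the others is the harmonic mean of its spectral density, namely $(1-\lambda_L)/(1+|a|^2)$. Conditioning on only $L$ other values leaves a larger variance. Therefore
$$\eps\leq\frac{1+|a|^2}{1-\lambda_L}-1\leq\frac{2\lambda_L}{(1-c)^2},$$
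and Theorem~\ref{th:vector} gives~\eqref{eq:main}. The upper bound in~\eqref{eq:equiv} follows, because $J^{L+1}$ is bounded.

For the lower bound, equation~\eqref{eq:main} provides constants $\lambda_*>0$ and $K_1$ such that $\lambda_k\leq\lambda_*$ implies $\lambda_k\leq K_1I^{k+1}$. Let $1\leq k\leq L$. We have $\E[S_0S_k]=c\rho_k+g(\rho_k)$, and these two terms have the same sign. Pinsker's inequality thus gives
$$c^2\rho_k^2\leq\E[S_0S_k]^2\leq KI^{L+1}.$$
The Durbin--Levinson recursion, started from $\lambda_0=0$, reads
$$\lambda_k=\lambda_{k-1}+\frac{(c\rho_k-b_k)^2}{1-\lambda_{k-1}}.$$
Here $b_k$ is the covariance between the blurred return at lag $k$ and the linear forecast based on $k-1$ lags, so $b_k^2\leq\lambda_{k-1}$. Hence $\lambda_k\leq K(\lambda_{k-1}+I^{L+1})$.

If $I^{L+1}$ is below a small constant, the inequality $\lambda_{k-1}\leq K_1I^{L+1}$ therefore implies $\lambda_k\leq\lambda_*$, and then $\lambda_k\leq K_1I^{k+1}\leq K_1I^{L+1}$. By induction, $\lambda_L\leq K_1I^{L+1}$. If $I^{L+1}$ exceeds this constant, the lower bound follows from the boundedness of $J^{L+1}$.
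\end{proof}

\section{Proof of Proposition~\ref{pro:optimal}}\label{sec:proofoptimal}

\begin{proof}
Take $\rho_k=\alpha^k/c$ for $k\geq1$, with a small $\alpha>0$. This is a valid autocorrelation, since the associated spectral density tends uniformly to $1$ when $\alpha\to0$. The blurred returns are autoregressive of order one, so that, for all $L$,
$$J^{L+1}\ln2=-\frac12\ln(1-\alpha^2)=\frac{\alpha^2}2+\frac{\alpha^4}4+O(\alpha^6).$$
By the arcsine law, two consecutive signs have the correlation $u=c\arcsin(\alpha/c)$, and $I^2\ln2=u^2/2+u^4/12+O(u^6)$. Since $I^{L+1}\geq I^2$ and $c=2/\pi$,
$$(I^{L+1}-J^{L+1})\ln2\geq\frac{\pi^2-4}{24}\,\alpha^4+O(\alpha^6).\qedhere$$
\end{proof}

\section{Proof of Proposition~\ref{pro:share}}\label{sec:proofshare}

\begin{proof}
Let $\sigma^2$ be the variance of a return given the $L$ previous ones, so that $\mathcal I^{L+1}=-\frac12\log_2\sigma^2$. For finite $L$, we have
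\begin{equation}\label{eq:min}
1-\lambda_L=\min_{z_0=1}z^\top\Gamma_{L+1}z\geq c\sigma^2+1-c\geq(\sigma^2)^c.
\end{equation}
Thus $J^{L+1}\leq c\,\mathcal I^{L+1}$, which also holds in the limit $L=\infty$. Theorem~\ref{th:main} gives $I^{L+1}\leq(1+KI^{L+1})J^{L+1}$, and the first claim follows.

Now fix $y>0$, $y\neq1$. Let $f$ be equal to $y$ on a symmetric set of measure $\eta$ and to $(1-\eta y)/(1-\eta)$ elsewhere. When $\eta\to0$, equations~\eqref{eq:Jinf} and~\eqref{eq:main}, together with $\mathcal I^\infty=-\frac12\int\log_2f$, show that $I^\infty\to0$ and
$$\frac{I^\infty}{\mathcal I^\infty}\longrightarrow\frac{c(y-1)-\ln(1+c(y-1))}{y-1-\ln y}.$$
This limit is continuous in $y$ and tends to $0$, $c^2$, and $c$ when $y$ tends to $0$, $1$, and $\infty$ respectively. The intermediate value theorem and a diagonal extraction give every number in $[0,c]$.
\end{proof}

\section{Proof of Proposition~\ref{pro:fbm}}\label{sec:prooffbm}

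\begin{proof}
Let $|\tau|\leq1/10$. We have $\rho_1=2^{2\tau}-1$ and, for $k\geq2$,
$$\rho_k=\tau(1+2\tau)\int_{-1}^1(1-|x|)(k+x)^{2\tau-1}dx.$$
It follows that $|\rho_k|\leq K|\tau|k^{-0.8}$ and $|\rho_k-\tau d_k|\leq K\tau^2k^{-0.7}$ for all $k\geq1$. In particular, the $\ell^{4/3}$ norm of $(\rho_k)_{k\geq1}$ is $O(|\tau|)$.

Let $r=(\rho_1,\dots,\rho_L)^\top$ and $R_L=\Sigma_L-\Id$. Young's convolution inequality gives $|R_Lr|=O(\tau^2)$, uniformly in $L$. By~\eqref{eq:resolvent},
$$\lambda_L=c^2r^\top\Gamma_L^{-1}r=c^2|r|^2+O\big(|r|\,|R_Lr|+|R_Lr|^2\big)=c^2\tau^2\sum_{k=1}^Ld_k^2+O(|\tau|^3).$$
By Theorem~\ref{th:main}, $I^{L+1}\ln2=\lambda_L/2+O(\lambda_L^2)$. This proves the statement for finite $L$, and the uniformity extends it to $L=\infty$.
\end{proof}

\section{Proof of Proposition~\ref{pro:index}}\label{sec:proofindex}

\begin{proof}
The matrix $\Gamma_{L+1}$ of the index is the average, with the weights $w_j$, of the matrices of the constituents. By the equality in~\eqref{eq:min}, $1-\lambda_L$ is a concave function of this matrix, so $J^{L+1}$ is a convex one. Omitting the superscript $L+1$, we get $J\leq\sum_jw_jJ_j$, also in the limit $L=\infty$. Equation~\eqref{eq:main} and Jensen's inequality give
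$$I\leq J+KJ^2\leq\sum_jw_j(J_j+KJ_j^2).$$
By~\eqref{eq:main} and~\eqref{eq:equiv}, we have $J_j\leq I_j+KI_j^2$ and $J_j\leq KI_j$, which gives the result.
\end{proof}

\end{document}
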